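# Exact Termination of SVRG-Extragradient for Variational Inequalities: Polyhedral Games and Weak Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the variance-reduced extragradient method SVRG-EG stops at an exact solution. On bilinear zero-sum games over polytopes it is known to converge linearly. We prove that, almost surely and after finitely many iterations, its iterates have exactly the active constraints of their limit. Neither uniqueness nor strict complementarity is assumed. We then characterize the games on which it always terminates: the payoff must be constant on the smallest face containing the equilibria. Such games need not be weakly sharp, and they include all games of perfect information. Both results also hold for deterministic extragradient, where they appear to be new. Finally, for monotone variational inequalities with $N$ summands and weak sharpness modulus $\mu$, SVRG-EG finds an exact solution at expected cost $O(N\log\log N+\sqrt N Ld_0/\mu)$, where $L$ is the Lipschitz constant in mean and $d_0$ is the initial distance.

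## 1 INTRODUCTION

Given a closed convex set $\mathcal Z$ in a Euclidean space $V$ and a monotone operator $F$, the variational inequality problem asks for $z^*\in\mathcal Z$ with
$$\langle F(z^*),z-z^*\rangle\ge 0\quad\text{for all } z\in\mathcal Z. \tag{VI}$$
Our main example is the zero-sum game
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y), \tag{SP}$$
where $\mathcal X,\mathcal Y$ are polytopes and $f$ is biaffine. Its equilibria solve (VI) with $\mathcal Z=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$. Matrix games, extensive-form games and relaxations of image segmentation all have this form.

When $F$ is a sum of $N$ terms, the SVRG-EG method of Alacaoglu and Malitsky [1] replaces most operator evaluations in the extragradient method (EG) [8] by samples. Nan, Gao and Kroer [13] proved that its last iterate converges linearly under an error bound, which every game (SP) satisfies, and also under weak sharpness. A linear rate leaves open whether the method ever arrives. *On which problems does SVRG-EG stop at an exact solution?*

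The usual route to finite termination is weak sharpness. For games this is very restrictive, because it forces the equilibria to form a face of $\mathcal Z$. Standard local analysis does not apply either: the limit is random and may lie on the boundary of the equilibrium set, where strict complementarity fails.

We first show that this degeneracy is harmless. On every game, the iterates almost surely enter the relative interior of the face of their limit and stay there (Theorem 1).

We then answer the question for games (Theorem 2). Call a game *flat* if $f$ is constant on the smallest face containing all equilibria. On a flat game, the termination time has an exponential tail, uniformly in the starting point. On any other game, termination fails from some starting point with positive probability, for all but countably many stepsizes. In particular, EG solves any given zero-sum game of perfect information exactly, in a bounded number of iterations.

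Finally, we bound the cost of an exact solution of a general weakly sharp VI (Theorem 3). The bound is $O(N\log\log N+\sqrt NLd_0/\mu)$. The previous guarantee [13] was $O((N+\sqrt NLD/\mu)\log(1/\epsilon))$ for accuracy $\epsilon$, where $D\ge d_0$ is the diameter of $\mathcal Z$.

## 2 RELATED WORK

Tseng [17] proved linear convergence of EG under error bounds. For its variance-reduced version, linear rates were obtained with restarts by Lu and Yang [9] and without restarts in [13]. These results concern approximate solutions.

Finite termination under weak sharpness is classical for deterministic methods. See Ferris [7], Marcotte and Zhu [11], Matsushita and Xu [12] for EG, and [2] for iteration bounds. Beyond weak sharpness, Spingarn [16] and Bauschke, Dao, Noll and Phan [3] proved that the partial inverse and Douglas–Rachford methods terminate on polyhedral feasibility problems under Slater's condition. Their proofs contradict monotonicity by means of a weighted average of iterates, an idea that we also use.

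Identification of active constraints usually assumes nondegeneracy. See Burke and Moré [4] and, for variance-reduced minimization, [14]. The analyses of [10, 5] allow degeneracy, and [5] covers EG, but they identify the constraints that are strictly complementary at the limit.

Closest to Theorem 1, and the inspiration for its statement, is the recent preprint [19]. It shows that the deterministic primal-dual hybrid gradient method for linear programming identifies the full zero pattern of its limit without nondegeneracy. That method, like Douglas–Rachford, is a proximal point iteration in a suitable metric. EG is not, and its intermediate projection needs a separate argument. For SVRG-EG we must also handle sampling noise, a stale snapshot and a random limit.

## 3 PRELIMINARIES

We write $\Pi_C$ for the projection onto $C$, $T_C(z)$ for the tangent cone, and $\mathcal Z^*$ for the solution set of (VI). The smallest face of $\mathcal Z$ containing $z$ is $\operatorname{face}(z)$.

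**Assumption 1.** $\mathcal Z$ is closed and convex, $\mathcal Z^*\ne\emptyset$, and $F$ is monotone. An oracle satisfies $\mathbb E F_\xi(z)=F(z)$ and $\mathbb E\|F_\xi(z)-F_\xi(z')\|^2\le L^2\|z-z'\|^2$ for all $z,z'$.

One evaluation of $F$ costs $N$ oracle calls. In Sections 5 and 6 we specialize to games.

**Assumption 2 (Polyhedral Game).** Assumption 1 holds, $\mathcal Z$ is a polytope, and $F(z)=Mz+b$ with $M^\top=-M$. The index $\xi$ takes finitely many values, each with positive probability, and $F_\xi(z)=M_\xi z+b_\xi$.

This covers (SP) with sampling of rows, columns, entries or chance outcomes.

## 4 ALGORITHM

**Algorithm 1 (SVRG-EG [1]).** Start at $z_0=w_0\in\mathcal Z$. For $k=0,1,\dots$, draw $\xi_k$ and set
$$\begin{aligned}
\bar z_k&=\alpha z_k+(1-\alpha)w_k, & z_{k+1/2}&=\Pi_{\mathcal Z}(\bar z_k-\tau F(w_k)),\\
\hat F_k&=F(w_k)+F_{\xi_k}(z_{k+1/2})-F_{\xi_k}(w_k), & z_{k+1}&=\Pi_{\mathcal Z}(\bar z_k-\tau\hat F_k).
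\end{aligned}$$
Independently, set $w_{k+1}=z_{k+1}$ with probability $p$, and $w_{k+1}=w_k$ otherwise.

Throughout, $\alpha,\gamma\in(0,1)$ and $\tau=\gamma\sqrt{1-\alpha}/L$. We assume that either $p\in(0,1)$, or $p=1$ and $F_\xi=F$. The second case is EG, with any stepsize $\tau<1/L$.

We use two facts from [1], valid under Assumption 1. For each solution $z^*$, the process $\alpha\|z_k-z^*\|^2+\frac{1-\alpha}{p}\|w_k-z^*\|^2$ is a supermartingale. Also, $z_k$ converges almost surely to a random solution $z_\infty$, and hence so do $w_k$ and $z_{k+1/2}$.

The *termination time* is
$$T=\min\{k: z_k=w_k\in\mathcal Z^*\}.$$
From time $T$ on, the iterates do not move.

An *epoch* is the stretch between two snapshot updates, and $w^0,w^1,\dots$ are the successive snapshots. To generate an epoch from $w$, run the iteration from $z_0=w$ with the snapshot frozen. Then draw an independent $G$ with $\mathbb P(G=k)=p(1-p)^{k-1}$ for $k\ge1$, and set $w^+=z_G$. Note that
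$$\operatorname{law}(z_{G-1})=p\,\delta_w+(1-p)\operatorname{law}(z_G). \tag{1}$$
The descent inequality of [1, 13] has the following form over an epoch.

**Lemma 1.** *Let Assumption 1 hold. Put $y_k=z_{k+1/2}$ and $r_k^2=\alpha\|z_k-y_k\|^2+(1-\alpha)\|w-y_k\|^2+\|z_{k+1}-y_k\|^2$. For every $z^*\in\mathcal Z^*$,*
$$(1-\gamma)\,\mathbb E r_{G-1}^2+2\tau\,\mathbb E\langle F(y_{G-1}),y_{G-1}-z^*\rangle\le\big(1-\alpha(1-p)\big)\big(\|w-z^*\|^2-\mathbb E\|w^+-z^*\|^2\big).$$
*Both terms on the left are nonnegative.*

## 5 FINITE IDENTIFICATION IN POLYHEDRAL GAMES

The *critical cone* of a solution $z^*$ is $K=T_{\mathcal Z}(z^*)\cap F(z^*)^\perp$. Its lineality space $\Lambda=K\cap(-K)$ is the direction space of $\operatorname{face}(z^*)$. Strict complementarity means $K=\Lambda$. For any polyhedron $\mathcal Z$, the reduction lemma [6, Theorem 4.1.1] gives
$$\Pi_{\mathcal Z}(z^*-\tau F(z^*)+h)=z^*+\Pi_K(h)\quad\text{for all sufficiently small } h. \tag{2}$$

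Thus, near $z^*$ and after one snapshot update, the iterates minus $z^*$ follow Algorithm 1 on a *local model*. Its space is $\operatorname{span}K$, its feasible set is $K$, and its operators are the compressions of $M$ and $M_\xi$ to $\operatorname{span}K$. Inside the local model we keep the names $M$ and $M_\xi$. The model satisfies Assumption 1. Its solution set is $S=\{s\in K:Ms\in K^*\}$, where $K^*$ is the dual cone in $\operatorname{span}K$.

An epoch is determined by its string $\omega$ of sampled indices, which has length one for EG. Let $\Psi_\omega:K\to K$ be the resulting map between snapshots. It is continuous and positively homogeneous. Let $\Psi^0_\omega$ be the linear map obtained by deleting all projections, and define
$$W=\text{the largest subspace of }\Lambda\text{ that is invariant under every }\Psi^0_\omega.$$

**Lemma 2.** *In every local model:*

1. *$MW\subseteq W$ and $\Lambda\cap\ker M\subseteq W$.*
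2. *A run started in $W$ stays in $W$, including its half iterates. Moreover, $\Psi_\omega(u+h)=\Psi_\omega(u)+\Psi^0_\omega h$ for $u\in K$ and $h\in W$.*
3. *There is $\kappa<1$ with $\mathbb E\|w^j-z_\infty\|\le2\kappa^j\|w^0\|$ for all $w^0\in K$ and $j\ge0$.*

The next lemma is the core of the paper.

**Lemma 3.** *In every local model there is $c>0$ such that a run started anywhere in $K\setminus W$ satisfies $\mathbb P(z_\infty\notin W)\ge c$.*

**Theorem 1.** *Let Assumption 2 hold. Almost surely, for all sufficiently large $k$, the points $z_k$, $z_{k+1/2}$ and $w_k$ lie in the relative interior of $\operatorname{face}(z_\infty)$. That is, they have exactly the same active constraints as $z_\infty$.*

**Proof sketch.** Suppose a local run started outside $W$ converges into $W$ almost surely. By the error bound, its distance to $W$ decays geometrically. We average the run with exponentially increasing weights that just offset this decay, as in the proof of the Krein–Rutman theorem. The result is a distribution that one epoch shrinks by a real factor $\rho<1$. We show that skew-symmetry rules out such a distribution, which gives Lemma 3. Lévy's zero–one law then shows that a run with a limit in $W$ reaches $W$ in finite time. Full proofs are in Appendices A–C.

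**Remark.** Skew-symmetry cannot be replaced by monotonicity and an error bound. For $F(z)=z$ on $[0,1]$, EG gives $z_k=(1-\tau+\tau^2)^kz_0$. If $z_0>0$, this never reaches the face $\{0\}$.

## 6 EXACT TERMINATION UNDER FLATNESS

Let $\mathcal E$ be the smallest face of $\mathcal Z$ containing $\mathcal Z^*$. It equals $\operatorname{face}(z^*)$ for any $z^*$ in the relative interior of $\mathcal Z^*$.

**Definition (Flatness).** A polyhedral game is *flat* if $\langle Mh,h'\rangle=0$ for all $h,h'$ parallel to $\mathcal E$.

For (SP), this says that the bilinear part of $f$ vanishes along $\mathcal E$. At a relative interior equilibrium, the gradient of $f$ is orthogonal to $\mathcal E$. Hence (SP) is flat if and only if $f$ is constant on $\mathcal E$. In particular, it is flat whenever one player has a unique optimal strategy and that strategy is a vertex.

**Example.** Let $f(x,y)=x^\top Ay$ on simplices, where $A$ has rows $(0,0)$, $(2,-1)$ and $(-1,2)$. The equilibria are the pairs $(e_1,y)$ with $\frac13\le y_1\le\frac23$, so the game is flat. It has no pure equilibrium. It is not weakly sharp, since $\langle F(z),z-z^*\rangle=0$ for every $z=(e_1,y)$ and every equilibrium $z^*$.

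**Theorem 2.** *Let Assumption 2 hold.*

*(a) If the game is flat, there are $C,c>0$ such that $\mathbb P(T>k)\le Ce^{-ck}$ for all $k$ and all $z_0\in\mathcal Z$. For EG, $T$ is bounded by a constant independent of $z_0$.*

*(b) Suppose the game is not flat, and fix the oracle, $p$ and $\alpha$. For all but countably many admissible $\tau$, there is a starting point from which, with probability at least $1/2$, no $z_k$ is a solution. For EG this holds for every admissible $\tau$.*

The proof is in Appendix D.

**Remark.** The constants in (a) depend on the game and the parameters. They come from compactness, and we do not obtain explicit bounds on them or on the identification time in Theorem 1.

## 7 EXACT TERMINATION UNDER WEAK SHARPNESS

Under weak sharpness we obtain an explicit bound, with no polyhedral or affine structure. We need only the following inequality, which follows from the geometric definition of weak sharpness and monotonicity [13].

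**Assumption 3 (Weak Sharpness).** There is $\mu>0$ with $\langle F(z),z-z^*\rangle\ge\mu\operatorname{dist}(z,\mathcal Z^*)$ for all $z\in\mathcal Z$ and $z^*\in\mathcal Z^*$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, let $\alpha=1-p$, and put $d_0=\operatorname{dist}(z_0,\mathcal Z^*)$. The snapshots converge quadratically in expectation:*
$$\mathbb E\big[\operatorname{dist}(w^{j+1},\mathcal Z^*)\mid w^j\big]\le\frac{8p}{(1-\gamma)\tau\mu}\operatorname{dist}(w^j,\mathcal Z^*)^2.$$
*Moreover,*
$$\mathbb E T\le\frac{55\,d_0}{(1-\gamma)\tau\mu}+\frac3p\log\log\frac{16}p.$$

The proof is in Appendix E. An iteration costs $2+pN$ oracle calls in expectation, which gives the following.

**Corollary 1.** *For $N\ge3$, take $p=2/N$, $\alpha=1-2/N$ and $\gamma=0.99$. Then SVRG-EG reaches an exact solution after $O(N\log\log N+\sqrt NLd_0/\mu)$ oracle calls in expectation.*

**Remark.** For fixed $\gamma$, the term $d_0/(\tau\mu)$ is tight. If $F_\xi\equiv\mu$ on $[0,d_0]$, then $\alpha z_k+w_k$ decreases by at most $\tau\mu$ per iteration in expectation, so $\mathbb ET\ge d_0/(\tau\mu)$ from $z_0=d_0$. We do not claim that the $N\log\log N$ term is necessary. A term of this form also occurs in finite-sum minimization [15].

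## 8 APPLICATIONS

We apply the results, in exact arithmetic, to the three problem classes tested in [13].

**Matrix games.** By Theorem 1, both players' supports eventually equal those of the limiting equilibrium. Let $I$ and $J$ be the sets of rows and columns used by some optimal strategy. By Theorem 2, EG terminates from every starting point if and only if the $I\times J$ submatrix is constant.

**Extensive-form games.** In the sequence form [18], faces are determined by supports. So in every game with perfect recall, the sequences with positive weight are eventually those of the limit. With perfect information we obtain more.

**Corollary 2.** *Every finite two-player zero-sum game of perfect information, with or without chance moves, is flat in sequence form. Hence Theorem 2(a) applies to it.*

*Proof.* Let $z^*$ be a relative interior equilibrium, and let $\operatorname{val}(h)$ be the value of the subgame at node $h$. In each subgame that it reaches with positive probability, $z^*$ induces an equilibrium, so its continuation payoff there is $\operatorname{val}(h)$.

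At a reached node of the minimizer, $\operatorname{val}(h)$ is therefore an average of the values of the children that are played. Each of these is at least $\operatorname{val}(h)$, so all equal $\operatorname{val}(h)$. The same holds for the maximizer.

A profile in $\mathcal E$ traverses only edges that $z^*$ traverses with positive probability. Under such a profile, $\operatorname{val}$ is a martingale along the play. Thus $f$ equals the value of the game throughout $\mathcal E$. ∎

**Image segmentation.** Here the labeling lies in a product of simplices and the dual variable lies in a box. If the optimal relaxed labeling is unique and integral, then it is a vertex and the game is flat. SVRG-EG then stops with the exact segmentation and an exact dual certificate, even when the dual solution is not unique.

---

# Supplementary Materials

Throughout the appendix, $y_k$ denotes $z_{k+1/2}$.

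## A PROOFS OF LEMMAS 1 AND 2

### Proof of Lemma 1

The two projections give
$$\langle z_{k+1}-\bar z_k+\tau\hat F_k,\,z^*-z_{k+1}\rangle\ge0,\qquad\langle y_k-\bar z_k+\tau F(w),\,z_{k+1}-y_k\rangle\ge0.$$
Adding these and expanding yields
$$\begin{aligned}\|z_{k+1}-z^*\|^2\le{}&\alpha\|z_k-z^*\|^2+(1-\alpha)\|w-z^*\|^2-r_k^2\\&+2\tau\langle F_{\xi_k}(w)-F_{\xi_k}(y_k),z_{k+1}-y_k\rangle-2\tau\langle\hat F_k,y_k-z^*\rangle.\end{aligned}$$
By Young's inequality and $\tau^2L^2=\gamma^2(1-\alpha)$, the first term on the second line has mean at most $\gamma\,\mathbb Er_k^2$. Therefore
$$\mathbb E\|z_{k+1}-z^*\|^2\le\alpha\mathbb E\|z_k-z^*\|^2+(1-\alpha)\|w-z^*\|^2-(1-\gamma)\mathbb Er_k^2-2\tau\mathbb E\langle F(y_k),y_k-z^*\rangle.$$
The last inner product is nonnegative by monotonicity. By induction, $\mathbb E\|z_k-z^*\|^2\le\|w-z^*\|^2$ for all $k$. We may thus average over $k=G-1$, and (1) gives the claim. ∎

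### Proof of Lemma 2

(1) The mean of $\Psi^0_\omega$ over strings of length one is $\Gamma=I-\tau M+\tau^2M^2$, so $\Gamma W\subseteq W$. The matrix $M$ is diagonalizable over $\mathbb C$ with eigenvalues $i\theta$, $\theta\in\mathbb R$. The map $\theta\mapsto1-i\tau\theta-\tau^2\theta^2$ is injective, so $M$ is a polynomial in $\Gamma$. Hence $MW\subseteq W$. Every $\Psi^0_\omega$ fixes $\ker M$ pointwise, which gives the second inclusion.

(2) Consider an unprojected epoch from $h\in W$. Each inner iterate is a possible endpoint of the epoch, so it lies in $W$. By part (1), so does each half iterate $\bar z_k-\tau Mh$. Both claims follow by induction over the epoch, because $\Pi_K(x+h')=\Pi_K(x)+h'$ for $h'\in\Lambda$.

(3) For an affine VI over a polyhedron, the distance to the solution set is at most a constant times the projection residual, whenever that residual is small [17, Theorem 2.2]. By homogeneity,
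$$\operatorname{dist}(w,S)\le C\|w-\Pi_K(w-\tau Mw)\|=C\|w-y_0\|\quad\text{for all } w\in K.$$
Since $\mathbb Er_{G-1}^2\ge p\|w-y_0\|^2$, Lemma 1 gives $\mathbb E\operatorname{dist}(w^+,S)^2\le\kappa^2\operatorname{dist}(w,S)^2$ for some $\kappa<1$. For $s=\Pi_S(w^j)$, Lemma 1 and Fatou's lemma give $\mathbb E[\|z_\infty-s\|^2\mid w^j]\le\|w^j-s\|^2$. Since $0\in S$, we conclude that
$$\mathbb E\|w^j-z_\infty\|\le2\,\mathbb E\operatorname{dist}(w^j,S)\le2\kappa^j\|w^0\|.\qquad∎$$

## B PROOF OF LEMMA 3

We need two auxiliary facts. The second is used only for EG.

**Lemma 4.** *Let $a_j>0$, and suppose $\sum_j a_jt^j$ has radius of convergence $R\in(1,\infty]$. Put $\Sigma_j(t)=\sum_{k\ge0}t^ka_{j+k}$. Then $\Sigma_j(t)/a_j$ is unbounded over $j\ge0$ and $1<t<R$.*

*Proof.* If $R=\infty$, take $j=0$ and $t\to\infty$. Otherwise, suppose the ratio is at most $C$. Monotone convergence gives $\Sigma_j(R)\le Ca_j$, so
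$$R\,\Sigma_{j+1}(R)=\Sigma_j(R)-a_j\le(1-1/C)\,\Sigma_j(R).$$
Then $a_j=O\big(((1-1/C)/R)^j\big)$, contradicting the definition of $R$. ∎

**Lemma 5.** *Let $B$ be skew-Hermitian with $\|B\|\le1$, and let $\Lambda$ be a complex subspace. Suppose that $z\in\Lambda$, $y-z+Bz\perp\Lambda$ and $By\in\mathbb Cz$. Then $v=\Pi_{\Lambda^\perp}y$ satisfies $-\operatorname{Re}\langle Bz,v\rangle\le\frac34\|v\|^2$.*

*Proof.* Take the inner product to be linear in its first argument. The case $z=0$ is trivial, so assume $\|z\|=1$ and write $\langle Bz,z\rangle=i\theta$. Then $\langle y,z\rangle=1-i\theta$, and
$$y=(1-i\theta)z+e+v\quad\text{with } e\in\Lambda,\ e\perp z.$$
Also $\langle Bz,e\rangle=\langle z-y,e\rangle=-\|e\|^2$.

Put $\sigma=-(1-i\theta)\langle Bz,v\rangle$. From $\langle By,v\rangle=0$ we get $\sigma=\langle B(e+v),v\rangle$. The real part of $\langle By,e+v\rangle=0$ gives $\operatorname{Re}\sigma=-\|e\|^2$. Since also $\operatorname{Re}\sigma=\operatorname{Re}\langle Be,v\rangle$, we have $\|e\|\le\|v\|$, and hence $|\sigma|\le\sqrt2\|v\|^2$. Finally,
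$$-\operatorname{Re}\langle Bz,v\rangle=\frac{\operatorname{Re}\sigma-\theta\operatorname{Im}\sigma}{1+\theta^2}\le\frac{|\sigma|}2\le\frac34\|v\|^2.\qquad∎$$

### Proof of Lemma 3

Let $Q=\Pi_{W^\perp}$ and $K_1=K\cap W^\perp=QK$. By Lemma 2(1) and skew-symmetry, $Q$ commutes with $M$. The cone $K^*$ is pointed, because $K$ spans the space, and $(K^*)^\perp=\Lambda$. In particular, $Q$ fixes $K^*$. In an epoch started at $u$,
$$y_k=\bar z_k-\tau Mu+m_k,\qquad z_{k+1}=\bar z_k-\tau\hat F_k+n_k,\qquad m_k,n_k\in K^*, \tag{3}$$
and $\hat F_k$ has conditional mean $My_k$.

By Lemma 2(2), $u_j=Qw^j$ is a Markov chain on $K_1$ with transitions $u\mapsto Q\Psi_\omega(u)$. Call a set *invariant* if all these maps send it into itself. For a continuous, positively homogeneous function $\phi$ on $K_1$, put $H\phi(u)=\mathbb E\,\phi(Q\Psi_\omega(u))$. Then $H\phi$ is positively homogeneous. It is also continuous, since the bound $\mathbb E\|\Psi_\omega(u)\|^2\le\|u\|^2$ from Lemma 1 gives uniform integrability.

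**Step 1: a minimal cone.** For the run started at $u\in K_1$, let $g(u)=\mathbb E\|Qz_\infty\|$. By Lemma 2(3), $g$ is a locally uniform limit of the functions $H^j\|\cdot\|$, so it is continuous. For unit $u$ we have $\mathbb E\|z_\infty\|^2\le1$, so Cauchy–Schwarz gives $\mathbb P(z_\infty\notin W)\ge g(u)^2$. This probability is unchanged if we scale $u$ or add a vector of $W$. By compactness, it suffices to prove that $g>0$ on $K_1\setminus\{0\}$.

Suppose not. Since $Hg=g$, the zero set of $g$ is a nonzero closed invariant cone, not necessarily convex. By Zorn's lemma and compactness of the sphere, it contains a minimal such cone $\Omega$. Start the chain at a nonzero point of $\Omega$, and put $a_j=\mathbb E\|u_j\|$. By Lemma 2(3), $a_j$ decays geometrically.

All $a_j$ are positive. Indeed, for a run started at $u\in K_1\setminus\{0\}$, (3) gives $y_0\in K_1$ and
$$\mathbb E\langle Qz_1,y_0\rangle\ge\langle u,y_0\rangle\ge\|u\|^2>0.$$

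**Step 2: exponentially weighted averages.** Let $R$ and $\Sigma_j$ be as in Lemma 4. Identify positively homogeneous functions with their restrictions to the unit sphere. For $1<t<R$, the formula
$$\nu_{j,t}(\phi)=\frac1{\Sigma_j(t)}\sum_{k\ge0}t^k\,\mathbb E\phi(u_{j+k})$$
defines a probability measure on the unit vectors of $\Omega$. It satisfies
$$\nu_{j,t}(H\phi)=\frac1t\Big(\nu_{j,t}(\phi)-\frac{\mathbb E\phi(u_j)}{\Sigma_j(t)}\Big).$$
By Lemma 4, there is a sequence of pairs $(j,t)$ along which $a_j/\Sigma_j(t)\to0$. As $\Sigma_j$ is increasing, we may assume $t\to R$. A weak limit point $\nu$ then satisfies
$$\nu(H\phi)=\rho\,\nu(\phi)\quad\text{for all }\phi,\qquad\rho=1/R\in[0,1). \tag{4}$$

Apply (4) to the distance from the cone generated by the support of $\nu$. This shows that the cone is invariant, so it equals $\Omega$ by minimality. Consequently, a continuous, positively homogeneous, nonnegative function with zero $\nu$-integral vanishes on all of $\Omega$.

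**Step 3: the averaged iteration.** Draw $u\sim\nu$ and run one epoch. Let $\hat u,\hat y\in K$ and $\hat m,\hat n\in K^*$ be the means of $u$, $Qy_{G-1}$, $m_{G-1}$ and $n_{G-1}$. These means exist because each vector has norm $O(\|u\|+\|z_{G-1}\|)$.

By (4), $\mathbb EQz_G=\rho\hat u$. By (1), $\mathbb EQ\bar z_{G-1}=\lambda\hat u$, where
$$\lambda=1-\alpha(1-p)(1-\rho)>\rho.$$
Averaging (3) therefore gives
$$\hat y=\lambda\hat u-\tau M\hat u+\hat m,\qquad\rho\hat u=\lambda\hat u-\tau M\hat y+\hat n.$$
Pair the first equation with $\hat u$ and the second with $\hat y$. Skew-symmetry yields
$$\langle\hat y,\hat u\rangle\ge\lambda\|\hat u\|^2,\qquad(\rho-\lambda)\langle\hat u,\hat y\rangle=\langle\hat n,\hat y\rangle\ge0.$$
It follows that
$$\hat u=0,\qquad\hat y=\hat m,\qquad\hat n=\tau M\hat y,\qquad\langle\hat n,\hat y\rangle=0. \tag{5}$$

Pairing $\hat u=0$ with vectors of $K^*$ shows that $\Omega\subseteq\Lambda$. Every inner iterate is a possible endpoint of its epoch. So, by invariance, an epoch started at $u\in\Omega$ has all $z_k\in\Lambda$, and
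$$y_k=\bar z_k+\Pi_K(-\tau Mu). \tag{6}$$
The component of $y_k$ in $\Lambda^\perp$ is thus $v(u)=\Pi_{K\cap\Lambda^\perp}(-\tau Mu)$. As a projection onto a cone, it satisfies
$$\|v(u)\|^2=-\tau\langle Mu,v(u)\rangle. \tag{7}$$

The quantity $\langle\hat n,\hat y\rangle$ is an average of the nonnegative terms $\langle n_k,v(u')\rangle$, with $u$ and $u'$ drawn independently from $\nu$. For each fixed string of samples, these terms are continuous in $(u,u')$. By (5),
$$\langle n_k,v(u')\rangle=0\quad\text{for all }u'\in\Omega\text{ and every step of every epoch started in }\Omega. \tag{8}$$

**Step 4: $v$ vanishes on $\Omega$.**

*Case $p<1$.* Fix $u'\in\Omega$ and put $v'=v(u')$. Consider an epoch started at $u\in\Omega$, which can have any length. Average the second equation of (3) over $\xi_k$ and pair it with $v'\perp\Lambda$. By (8), $\langle My_k,v'\rangle=0$ for all $k$.

By (6), $y_k-y_0=\alpha(z_k-u)$, so $\langle Mz_k,v'\rangle=\langle Mu,v'\rangle$. Since $MW\subseteq W\perp v'$, the quantity $\langle Mu_j,v'\rangle$ is constant along any chain in $\Omega$. That chain tends to zero, so the constant is zero. Starting the chain at $u'$ and using (7) gives $v'=0$.

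*Case of EG.* The run is deterministic, and by (3) it stays in $W^\perp$ if started there. The points of $\Omega$ whose orbit has $v(z_k)=0$ for all $k$ form a closed invariant cone. By minimality this cone is $\Omega$, as desired, or $\{0\}$. Suppose it is $\{0\}$. By compactness there are $\ell$ and $C$ such that every orbit in $\Omega$ satisfies
$$\|z_k\|^2\le C\sum_{i=0}^{\ell}\|v_{k+i}\|^2,\qquad v_k=v(z_k). \tag{9}$$

Let $U=\Lambda+\operatorname{span}v(\Omega)$, and let $B$ be the compression of $\tau M$ to $U$. Then $B$ is skew and $\|B\|\le1$. Fix a nonzero orbit in $\Omega$. By (3), (7) and (8),
$$z_{k+1}=z_k-By_k,\qquad y_k-z_k+Bz_k\perp\Lambda,\qquad\|v_k\|^2=-\langle Bz_k,v_k\rangle.$$

Complexify $U$ and $\Lambda$. Consider triples $(\zeta,z,y)$ with $|\zeta|\le1$, $z\in\Lambda$, $y\in U$ and $y-z+Bz\perp\Lambda$, and put $v=\Pi_{\Lambda^\perp}y$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that all these triples satisfy
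$$-\operatorname{Re}\langle Bz,v\rangle\le\tfrac34\|v\|^2+\varepsilon(\|z\|^2+\|y\|^2)+C_\varepsilon\|(\zeta-1)z+By\|^2. \tag{10}$$
To see this, normalize $\|z\|^2+\|y\|^2=1$. By Lemma 5, the inequality is strict wherever the last norm vanishes, and compactness supplies $C_\varepsilon$.

Let $R'>1$ be the radius of convergence of $\sum_k t^k\|z_k\|^2$, and let $1<t<R'$. For complex $s$ with $|s|=\sqrt t$, apply (10) to
$$z=\sum_ks^kz_{j+k},\qquad y=\sum_ks^ky_{j+k},\qquad\zeta=1/s.$$
Here $(\zeta-1)z+By=\zeta z_j$. Average over the circle, and use Parseval's identity and $\|y_k\|\le2\|z_k\|$. This gives
$$\frac14\sum_kt^k\|v_{j+k}\|^2\le5\varepsilon\sum_kt^k\|z_{j+k}\|^2+C_\varepsilon\|z_j\|^2.$$
By (9), the sum on the right is at most $C(\ell+1)$ times the sum on the left. Choosing $\varepsilon$ small, we obtain $\sum_kt^k\|z_{j+k}\|^2\le C'\|z_j\|^2$, with $C'$ independent of $j$ and $t$. All $z_k$ are nonzero by Step 1, so this contradicts Lemma 4.

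**Step 5: conclusion.** Since $v=0$ on $\Omega$, we have $\hat y\in\Lambda$. By (5), $\hat m=\hat y\in\Lambda\cap K^*=\{0\}$, and then $\hat n=0$. As $K^*$ is pointed, all $m_k$ and $n_k$ vanish in every epoch started in $\Omega$.

Hence $\Psi^0_\omega u=\Psi_\omega(u)\in\Omega+W$ for all $u\in\Omega$ and all $\omega$. So $W+\operatorname{span}\Omega$ is a subspace of $\Lambda$ that is invariant under every $\Psi^0_\omega$. It strictly contains $W$, a contradiction. ∎

## C PROOF OF THEOREM 1

Consider first a run in a local model. By Lévy's zero–one law, $\mathbb P(z_\infty\in W\mid w^0,\dots,w^j)$ tends to $1$ almost surely on the event $\{z_\infty\in W\}$. By Lemma 3, this probability is at most $1-c$ whenever $w^j\notin W$. With Lemma 2(2), this proves:

> (∗) Almost surely, a local run whose limit lies in $W$ eventually stays in $W$.

Next, let $z'$ and $z''$ be solutions of the game with the same critical cone $K$. Skew-symmetry gives
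$$0\le\langle F(z'),z''-z'\rangle=\langle F(z''),z''-z'\rangle\le0.$$
Hence $\pm(z''-z')\in K$. Moreover, $F(z'')-F(z')\perp K$. In the local model, therefore, $z''-z'\in\Lambda\cap\ker M\subseteq W$. Translation by such a vector maps local runs to local runs.

There are finitely many critical cones. For each cone $K$, fix a solution $z_K$ having that cone. For each pair $(K,j)$ with $w^j-z_K\in K$, consider the local run started at $w^j-z_K$ and driven by the algorithm's subsequent random choices. There are countably many pairs, so almost surely (∗) holds for all of them.

Fix such a sample path, and let $K$ be the critical cone of its limit $z_\infty$. By (2), for $j$ large enough, the iterates after snapshot $j$, minus $z_\infty$, form a local run. So do the iterates minus $z_K$, and that run converges to $z_\infty-z_K\in W$.

By (∗), all iterates eventually lie in $z_\infty+W\subseteq z_\infty+\Lambda$, which is the affine hull of $\operatorname{face}(z_\infty)$. They converge to a relative interior point of that face, so they eventually lie in its relative interior. ∎

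## D PROOF OF THEOREM 2

**Part (a).** In a flat game, every local model has $W=\Lambda\cap\ker M$. Indeed, for $h\in W$, both $h$ and $Mh$ lie in $\Lambda$, which is parallel to $\mathcal E$. Flatness then gives $\|Mh\|^2=0$. Thus adding a vector of $W$ to the starting point simply translates the run.

Say that a starting point *finishes in $n$ steps* if $\mathbb P(T\le n)>0$. Call a critical cone $K$ *good* if, for some $n$, every point of $K$ finishes in $n$ steps in the local model.

*Claim.* Consider the game or one of its local models. Suppose the run from $u$ converges, with positive probability, to a solution whose critical cone is good. Then, for some $n$, all feasible points near $u$ finish in $n$ steps.

To prove this, fix such a sample path with infinitely many snapshot updates. Let $s$ be its limit, $K'$ the critical cone of $s$, and $n'$ the bound for $K'$. There are finitely many outcome sequences of length $n'+1$, and each defines a continuous map fixing $s$. So there is a neighborhood $O$ of $s$ such that (2) applies throughout the first $n'+1$ iterations from any start in $O$.

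From such a start, one iteration with a snapshot update lands in $s+K'$, and at most $n'$ further iterations can terminate. The chosen path has a snapshot in $O$ after finitely many iterations. By continuity, the same outcomes lead all points near $u$ into $O$. This proves the claim.

We now show that every critical cone $K$ is good, by induction on $\dim K-\dim\Lambda$. For $s\in S\setminus W$, the critical cone of the local model at $s$ is $K'=T_K(s)\cap(Ms)^\perp$. Applying (2) twice shows that $K'$ is also the game's critical cone at $z^*+\delta s$ for small $\delta>0$.

The lineality space of $K'$ contains $\Lambda+\mathbb Rs$, and $K'\subseteq\operatorname{span}K\cap(Ms)^\perp$. Since $s\notin\Lambda$ or $Ms\ne0$, the induction parameter of $K'$ is smaller. Thus $K'$ is good. By Lemma 3, the claim applies to every unit vector of $K\cap W^\perp$. Compactness gives one bound $n$ for all these vectors. Scaling and translation by $W$ extend it to all of $K$, so $K$ is good.

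The claim now applies to every point of $\mathcal Z$, and compactness again gives a common $n$. For EG this says $T\le n$. In general, each possible outcome sequence of length $n$ has probability at least some $c_0>0$. From any state, the next iteration updates the snapshot with probability $p$. Hence, given the past up to time $k$, the probability of $T\le k+n+1$ is at least $pc_0$. The exponential tail follows.

**Part (b).** Take $z^*$ in the relative interior of $\mathcal Z^*$. By (2), $S$ coincides with $\mathcal Z^*-z^*$ near the origin, so $S$ is a subspace. Since $K^*$ is pointed, $S\subseteq\Lambda\cap\ker M\subseteq W$. Lemma 3 then forces $K=W=\Lambda$, which recovers the classical strict complementarity of such a solution. The local model is therefore linear, with $S=\ker M$. As the game is not flat, $S\ne\Lambda$.

Each $\Psi^0_\omega$ is a matrix polynomial in $\tau$ that equals the identity at $\tau=0$. Outside a countable set of stepsizes, all these maps are therefore invertible. For EG the only map is $I-\tau M+\tau^2M^2$, which is always invertible. The maps fix $S$ pointwise, so a local run started outside $S$ never enters $S$.

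Choose $z_0\in z^*+(\Lambda\setminus S)$ close enough to $z^*$. Apply the maximal inequality to the supermartingale of Section 4. With probability at least $1/2$, the entire run stays in the neighborhood where (2) applies. On that event, no $z_k$ is a solution. ∎

## E PROOF OF THEOREM 3

**One epoch.** Let $d$ and $d_+$ be the distances from $w$ and $w^+$ to $\mathcal Z^*$. Write $y,\bar z,\hat F,r$ for the quantities at step $G-1$. Since $1-\alpha(1-p)\le2p$, Lemma 1 with $z^*=\Pi_{\mathcal Z^*}(w)$ gives
$$(1-\gamma)\mathbb Er^2+2\tau\mu\,\mathbb E\operatorname{dist}(y,\mathcal Z^*)\le2p\,(d^2-\mathbb Ed_+^2). \tag{11}$$

Let $z'=\Pi_{\mathcal Z^*}(w^+)$ and $\eta=\bar z-w^++\tau(F(w^+)-\hat F)$. Weak sharpness and the projection defining $w^+$ give
$$\tau\mu d_+\le\tau\langle F(w^+),w^+-z'\rangle\le\langle\eta,w^+-z'\rangle.$$
So $d_+>0$ implies $\|\eta\|\ge\tau\mu$. On the other hand,
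$$\|\eta\|\le\|\bar z-y\|+(1+\tau L)\|y-w^+\|+\tau\|\hat F-F(y)\|\le3r+\tau\|\hat F-F(y)\|.$$
The last term has second moment at most $\tau^2L^2\,\mathbb E\|y-w\|^2\le\mathbb Er^2$. Thus $\mathbb E\|\eta\|^2\le16\,\mathbb Er^2$, and
$$\mathbb P(d_+>0)\le\frac{16\,\mathbb Er^2}{(\tau\mu)^2}. \tag{12}$$
Since $d_+\le\operatorname{dist}(y,\mathcal Z^*)+r\,\mathbf 1\{d_+>0\}$, Cauchy–Schwarz gives
$$\mathbb Ed_+\le\mathbb E\operatorname{dist}(y,\mathcal Z^*)+\frac{4\,\mathbb Er^2}{\tau\mu}. \tag{13}$$

Put $x=\frac{8p}{(1-\gamma)\tau\mu}\,d$, and define $x_+$ in the same way. Substituting (11) into (13) and (12) yields
$$\mathbb E[x_++x_+^2]\le x^2,\qquad\mathbb P(x_+>0)\le\frac{x^2}{2p}. \tag{14}$$
The first inequality contains the quadratic convergence claim.

**Counting epochs.** Define $\varphi(x)=-\log\log(1/x)$ for $0<x\le1/e$, and $\varphi(x)=ex-1$ for $x\ge1/e$. This function is concave, with $\varphi'\ge e$ and $\varphi(x)\le ex-1$. With $\delta=p/16$, define the nonnegative potential
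$$\Theta(x)=\varphi(x+\delta)-\varphi(\delta)+\mathbf 1\{x>0\}.$$
Let $m=\mathbb Ex_+$. By (14) and Jensen's inequality, $m+m^2\le x^2$ and
$$\mathbb E\Theta(x_+)\le\varphi(m+\delta)-\varphi(\delta)+\mathbb P(x_+>0).$$

For every $x>0$ we have $\Theta(x)-\mathbb E\Theta(x_+)\ge0.4$, as the following three cases show.

- If $x\le\sqrt\delta$, then $m\le x$ and $\mathbb P(x_+>0)\le1/32$.
- If $\sqrt\delta<x\le1/4$, then $m+\delta\le2x^2\le x^{3/2}$. The decrease is at least $\varphi(x)-\varphi(x^{3/2})=\log\frac32$.
- If $x>1/4$, then $m+m^2\le x^2$ forces $m\le x-\frac3{16}$. The decrease is at least $3e/16$.

Let $x_0$ be the scaled initial distance. The expected number of epochs before termination is therefore at most
$$2.5\,\Theta(x_0)\le2.5\Big(ex_0+e\delta+\log\log\frac{16}p\Big)\le\frac{55\,p\,d_0}{(1-\gamma)\tau\mu}+3\log\log\frac{16}p.$$
Epoch lengths are independent with mean $1/p$, so Wald's identity gives the bound on $\mathbb ET$. ∎
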